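# Strong Widely Linear Gaussian Equivalence for Complex Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanazawa proved that a complex random feature matrix $f(XW/\sqrt d)$ and its widely linear Gaussian surrogate have the same limiting expected spectral distribution, provided that $X$ or $W$ is proper and $f$ satisfies a weighted Lipschitz condition. We remove both assumptions: the equivalence holds almost surely, for all pseudo-variances and every square-integrable activation. We then establish an equivalence for individual eigenvalues. After an explicit Gaussian term of rank at most two is added to the surrogate, the two models agree in every eigenvalue of every Hermitian polynomial in the centered features, the data, the weights, their conjugates and transposes, and arbitrary bounded deterministic matrices. The error is bounded by a negative power of $d$ plus the largest normalized feature, which leads to a necessary and sufficient condition on $f$. Consequences include an outlier created by impropriety and the equivalence of ridge regression errors.

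## 1 Introduction

A random feature matrix is obtained by applying an activation $f$ to each entry of a product $H=XW/\sqrt d$ of data and weights. The Gaussian equivalence principle (GEP) predicts that, in high dimension, $f(H)$ behaves like a linear function of $H$ plus independent noise.

For complex matrices, Kanazawa (2026a) proposed the surrogate $Q=c_1H+c_2\bar H+Z$. His Theorem 1 states that the expected empirical spectral distributions of $f(H)^*f(H)/n$ and $Q^*Q/n$ have a common limit. It assumes that one factor is proper and that $f$ is locally Lipschitz with a polynomially growing constant. He asks whether these assumptions can be dropped, and whether the equivalence holds for individual realizations, for weighted resolvent traces and for learning errors.

Part (a) of our Theorem 1 answers the spectral questions under the weakest assumption for which $Q$ is defined. Our main result, parts (b) and (c), strengthens the conclusion in two ways.

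1. It compares the ordered eigenvalues one by one. It therefore controls edges, gaps and outliers with their multiplicities, none of which is determined by a limiting distribution.
2. It applies to every Hermitian polynomial in the features, $X$, $W$, their conjugates and transposes, and deterministic matrices. The deterministic matrices need not converge in any sense.

The surrogate $Q$ fails at this level of precision, even when $X$ is proper and $f(h)=h^2$. We show that a single correction of rank at most two repairs it for all polynomials.

The proof replaces the rows of the feature matrix by Gaussian rows. A direct comparison changes a smoothed eigenvalue count by $O(1)$, which is too much to locate an outlier. We show that the error is $o(1)$ wherever there are few eigenvalues, because its leading terms are then integrals of nearly holomorphic functions. Where there are many eigenvalues, the larger error is harmless.

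Section 2 discusses earlier work, and Sections 3 and 4 define the model and the surrogates. Section 5 states and proves the theorem. Section 6 gives applications, and Section 7 concludes. A moment inequality is proved in Appendix A.

## 2 Related Work

### 2.1 Gaussian Equivalence

The real spectral GEP is due to Pennington & Worah (2017), Péché (2019) and Benigni & Péché (2021). Dabo & Male (2024) obtained a version for traffic distributions, which concerns normalized moments. In the complex setting, Kanazawa (2026b) derived equations for the limiting spectrum of $Q^*Q/n$. They do not involve the pseudo-variance of $Z$, whereas polynomials containing transposes do depend on it.

The closest predecessor of our main result is Benigni & Péché (2022). For real matrices and analytic activations, they identify the limit of the largest eigenvalue of the feature covariance with that of a linear model carrying a low-rank correction. The observation that the quadratic part of $f$ creates outliers in this model is theirs, and they allow non-Gaussian entries. Wang, Wu & Fan (2024) and Cranston et al. (2026) study spikes of real feature covariances with structured data.

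Fan et al. (2026) and Ma & Misiakiewicz (2026) prove local laws for real sample covariance matrices whose samples satisfy a concentration bound for quadratic forms. These laws cover classes of random features and are sharper than our estimate on regular parts of the spectrum, but they concern a single sample covariance matrix. We know of no earlier eigenvalue-by-eigenvalue equivalence for general polynomials in random feature matrices, even for real matrices and smooth $f$.

### 2.2 Strong Convergence and Universality

Absence of outliers and exact separation for sample covariance matrices go back to Bai & Silverstein (1998, 1999). We pass from polynomials to linear pencils by the linearization method of Haagerup & Thorbjørnsen (2005), in the Schur complement form of Anderson (2013).

Brailovskaya & van Handel (2024) compare the spectrum of a sum of independent matrices with that of a Gaussian model when the summands are small in norm. Here each row contributes a summand of norm of order one, so a different argument is needed. Our replacement scheme is a form of Lindeberg's method; resampling of whole observations is also used in arXiv:2612.24223. The trace estimate in Lemma 3 follows El Karoui (2010), and the use of Hermite rank in Appendix A is in the spirit of Taqqu (1977).

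## 3 Notation and Definitions

Let $X\in\mathbb C^{n\times d}$ and $W\in\mathbb C^{d\times p}$ be independent, each with i.i.d. centered complex Gaussian entries. Their variances are $v_x,v_w>0$ and their pseudo-variances are $\tau_x=\mathbb EX_{11}^2$ and $\tau_w=\mathbb EW_{11}^2$. The cases $|\tau_x|=v_x$ and $|\tau_w|=v_w$ are allowed, so the real model is included. We let $d\to\infty$ through the integers, with
$$n/d\to\phi\in(0,\infty),\qquad p/d\to\psi\in(0,\infty).$$
Put $H=XW/\sqrt d$, and let $h$ be centered complex Gaussian with variance $v_h=v_xv_w$ and pseudo-variance $\tau_h=\tau_x\tau_w$. The activation is any Borel function $f:\mathbb C\to\mathbb C$ with $\mathbb E|f(h)|^2<\infty$.

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Eigenvalues $\lambda_j$ are in increasing order and singular values $s_j$ in decreasing order. The all-ones vector is $1_n$.

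Constants $C$ never depend on $d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_Dd^{-D}$ for every $D$. Almost sure statements hold for any coupling of the different dimensions.

**Observables.** Let $F$ be an $n\times p$ matrix. A *word* is a product of factors of compatible shapes, each of which is

- one of $F/\sqrt d$, $X/\sqrt d$, $W/\sqrt d$, or its conjugate, transpose or adjoint; or
- a deterministic matrix with norm at most $\Lambda$ and dimensions at most $\Lambda d$.

An *observable* is a matrix $\mathcal P[F]=\mathcal W+\mathcal W^*$, where $\mathcal W$ is a sum of square words. The constant $\Lambda$ and the number and lengths of the words are fixed. The deterministic factors may vary arbitrarily with $d$. Examples are $F^*F/n$ and the dilation $d^{-1/2}\begin{pmatrix}0&F\\F^*&0\end{pmatrix}$.

We use three standard Gaussian facts freely. A standard Gaussian matrix with dimensions $O(d)$ has norm $O(\sqrt d)$ w.o.p. A Gaussian vector with covariance $\Gamma$ satisfies the Poincaré inequality $\operatorname{Var}P\le\|\Gamma\|\,\mathbb E\|\nabla P\|^2$. Finally, by hypercontractivity, all $L^q$ norms with $1\le q<\infty$ are equivalent on Gaussian polynomials of bounded degree (Janson 1997).

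## 4 Complex Gaussian Surrogate

### 4.1 Widely Linear Decomposition

Following Kanazawa (2026a), project $f(h)$ onto the span of $1,h,\bar h$:
$$f(h)=\mu+c_1h+c_2\bar h+\zeta,\qquad v_z=\mathbb E|\zeta|^2,\quad \tau_z=\mathbb E\zeta^2 .$$
Let $Z$ be independent of $(X,W)$, with i.i.d. centered Gaussian entries of variance $v_z$ and pseudo-variance $\tau_z$. Set
$$Q=c_1H+c_2\bar H+Z,\qquad f^\circ=f-\mu .$$

### 4.2 A Rank-Two Correction

The projection of $\zeta$ onto the polynomials of degree at most two in $h,\bar h$ has the form
$$f_2(h)=c_{20}(h^2-\tau_h)+c_{11}(|h|^2-v_h)+c_{02}(\bar h^2-\bar\tau_h).$$
Define $\mathfrak a(x)=\mathbb Ef_2(xW_{11})$ and $\mathfrak b(w)=\mathbb Ef_2(X_{11}w)$. Explicitly,
$$\mathfrak a(x)=c_{20}\tau_w(x^2-\tau_x)+c_{11}v_w(|x|^2-v_x)+c_{02}\bar\tau_w(\bar x^2-\bar\tau_x),$$
and $\mathfrak b$ is given by the symmetric formula.

Let $a\in\mathbb C^n$ and $b\in\mathbb C^p$ have i.i.d. centered Gaussian entries with the variance and pseudo-variance of $\mathfrak a(X_{11})$ and $\mathfrak b(W_{11})$, respectively. Take $X,W,Z,a,b$ independent. The corrected surrogate is
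$$Q^\sharp=Q+\frac{a1_p^\top+1_nb^\top}{\sqrt d}. \tag{1}$$

If $|\tau_h|=v_h$, the coefficients above are not unique. However, $h$, $X_{11}W_{11}$ and the entries of $H$ then lie on one real line, so $Q$ and $Q^\sharp$ do not depend on the choice.

## 5 Strong Complex GEP

**Theorem 1.** *Let $\tau_x,\tau_w$ be arbitrary, let $\mathbb E|f(h)|^2<\infty$, and let $\mathcal P$ be an observable.*

**(a)** *For every nonreal $z$ and deterministic $A$ with $\|A\|\le1$,*
$$\frac1d\operatorname{Tr}A\Big[(\mathcal P[f(H)]-z)^{-1}-(\mathcal P[Q]-z)^{-1}\Big]\longrightarrow0\quad\text{almost surely}.$$
*The empirical spectral distributions of $f(H)^*f(H)/n$ and $Q^*Q/n$ converge weakly, almost surely, to the same deterministic law of compact support.*

**(b)** *Suppose that $\sup_{t>0}t^4\,\mathbb P(|f(h)|>t)<\infty$, and put $\mathfrak m=d^{-1/2}\max_{i,\alpha}|f^\circ(H_{i\alpha})|$. For every $D$ there is $C$ such that, outside an event of probability at most $Cd^{-D}$, the inequality $\mathfrak m\le1$ implies*
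$$\max_j\big|\lambda_j(\mathcal P[f^\circ(H)])-\lambda_j(\mathcal P[Q^\sharp])\big|\le C\big(d^{-1/300}+\mathfrak m\big). \tag{2}$$

**(c)** *The left side of (2) tends to zero in probability for every observable if and only if*
$$t^4\,\mathbb P(|f(h)|>t)\to0\qquad(t\to\infty). \tag{3}$$
*It tends to zero almost surely if $\mathbb E|f(h)|^6<\infty$.*

No continuity of $f$ is required. In particular, all parts apply to Split-Sign, zReLU and the complex cosine, which Kanazawa (2026a) treated only numerically.

### 5.1 Outline of the Proof

Let $f_\le$ be a truncation of $f^\circ$ at height $d^{1/5}$, defined precisely in Section 5.3. Put $\hat b_\alpha=d^{-1/2}\sum_{l\le d}\mathfrak b(W_{l\alpha})$ and
$$F_1=f_\le(H)-\mathbb E[f_\le(H)\mid W]+\frac{1_n\hat b^\top}{\sqrt d},\qquad F_2=Q+\frac{a1_p^\top+1_n\hat b^\top}{\sqrt d}.$$
Part (b) follows from the chain
$$f^\circ(H)\longleftrightarrow F_1\longleftrightarrow F_2\longleftrightarrow Q^\sharp .$$

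The first comparison is an operator norm bound. The second replaces the rows by Gaussian rows, conditionally on $W$; the vector $a$ arises from their covariance. The third applies the same replacement to the columns of $W$, augmented by $\hat b$.

Section 5.2 proves the replacement principle, and Section 5.3 checks its hypotheses. Parts (a) and (c) are then deduced from (b).

### 5.2 Auxiliary Results I

Call a centered random vector $u\in\mathbb R^\ell$, with $\ell\le Cd$, *admissible* if $\|\operatorname{Cov}u\|\le C$ and
$$\mathbb E\big|u^\top Tu-\mathbb Eu^\top Tu\big|^q\le C_q(\log d)\,d^{2(q-2)/5}\|T\|_{\rm F}^q \tag{4}$$
for all even $q\ge2$ and all complex matrices $T$. Centered Gaussian vectors with bounded covariance are admissible.

In this subsection $U$ and $U'$ are $n\times\ell$ matrices with $n\le Cd$. Each has i.i.d. admissible rows, and the two row covariances are equal. The joint law of $(U,U')$ is arbitrary. All estimates are uniform given the constants in the hypotheses.

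Fix an integer $m\geq1$, and let $A_0$ be a deterministic Hermitian matrix of bounded norm and size $O(d)$. Define
$$L(U)=A_0+\left[\frac1{\sqrt d}\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}^{\oplus m}\oplus0\right],\qquad\delta=d^{-1/300}.$$

**Proposition 1 (Comparison of eigenvalue counts).** *With overwhelming probability,*
$$\#\{j:\lambda_j(L(U'))\le-3\delta\}\le\#\{j:\lambda_j(L(U))<0\}.$$

*Proof.* For $t\in[0,1]$, let $U_t$ have i.i.d. rows, each drawn from the row law of $U$ with probability $t$ and from that of $U'$ otherwise. These rows are admissible uniformly in $t$. Write $L=L(U_t)$.

For $s=1,2,3$, let $J_s=((s-4)\delta,(s-3)\delta)$. Choose smooth functions $\omega_s$ decreasing from $1$ to $0$, with $\omega_s'$ compactly supported in $J_s$ and $|\omega_s^{(k)}|\le C_k\delta^{-k}$. Then
$$\mathbf 1_{(-\infty,-3\delta]}\le\omega_1\le\omega_2\le\omega_3\le\mathbf 1_{(-\infty,0)},\qquad\chi:=\omega_3-\omega_1\ge\mathbf 1_{J_2}. \tag{5}$$
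In Steps 1–4, $(\omega,J)$ is any one of the pairs $(\omega_s,J_s)$, and $N=\operatorname{Tr}\omega(L)$.

**Step 1: an integral representation.** Fix a smooth cutoff $\rho$ supported in $[-1,1]$ and equal to $1$ near $0$. For $v\in\{\omega',\chi\}$ and $z=E+i\eta$, put
$$\tilde v(z)=\rho(\eta)\sum_{k=0}^6v^{(k)}(E)\frac{(i\eta)^k}{k!},\qquad\mathcal I_v[\Psi]=\frac1\pi\int\partial_{\bar z}\tilde v(z)\,\Psi(z)\,dE\,d\eta .$$
The Helffer–Sjöstrand formula states that $\mathcal I_v[(\lambda-z)^{-1}]=v(\lambda)$ for real $\lambda$. Differentiating in $\lambda$ shows that $\omega(\lambda)-\mathcal I_{\omega'}[\log(\lambda-z)]$ is constant, where the logarithm is the principal branch. Direct computation gives
$$\int|\partial_{\bar z}\tilde v|\,|\eta|^{-6}\,dE\,d\eta\le C\varpi,\qquad\varpi:=\delta^{-7}. \tag{6}$$
By Stokes' theorem,
$$\mathcal I_{\omega'}[\Psi]=0\quad\text{if $\Psi$ is holomorphic on }J+i\mathbb R. \tag{7}$$

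**Step 2: expansion in one row.** Let $u$ be row $i$ of $U_t$, and let $\mathbb E_i$ denote expectation over $u$. List first the $m$ coordinates that index this row. Then
$$L=\begin{pmatrix}D_0&(B+Y)^*\\B+Y&M\end{pmatrix}.$$
Here $D_0$ and $B$ are deterministic and bounded, and $M$ does not involve $u$. Each of the $m$ columns of $Y=Y(u)$ is $u/\sqrt d$ padded with zeros.

Put $\varepsilon_q=(\log d)\,d^{-1-(q-2)/10}$. Let $T$ and $T'$ be independent of $u$, with $T$ having $m$ rows. For even $q$, (4) gives
$$\mathbb E_i\|TY\|^q\le C_q\varepsilon_q\|T\|^q,\qquad\mathbb E_i\|Y^*T'Y-\mathbb E_iY^*T'Y\|^q\le C_q\varepsilon_q\Big(\frac{\|T'\|_{\rm F}^2}d\Big)^{q/2}. \tag{8}$$
For the first bound, apply (4) to matrices of rank one.

Define
$$G=(M-z)^{-1},\qquad S=D_0-z-(B+Y)^*G(B+Y),\qquad S_0=\mathbb E_iS,\qquad R=S_0^{-1}.$$
Then $S=S_0-\Xi$, where $\Xi=\Xi_1+\Xi_2$ and
$$\Xi_1=B^*GY+Y^*GB,\qquad\Xi_2=Y^*GY-\mathbb E_iY^*GY .$$
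By (8), $\mathbb E_i\|\Xi\|^q\le C_q\varepsilon_q|\eta|^{-q}$.

For $\eta>0$, every convex combination of $S$ and $S_0$ has imaginary part at most $-\eta$, and hence has inverse of norm at most $1/\eta$. The case $\eta<0$ is symmetric. Schur's determinant formula gives
$$\operatorname{Tr}\log(L-z)=\operatorname{Tr}\log(M-z)+\operatorname{Tr}\log S;$$
the branches agree because they do so as $|\eta|\to\infty$. Therefore $N$ equals $\mathcal I_{\omega'}[\operatorname{Tr}\log S]$ plus a function of $M$. Taylor's formula along the segment from $S_0$ to $S$ yields
$$\operatorname{Tr}\log S=\operatorname{Tr}\log S_0-\operatorname{Tr}R\Xi-\tfrac12\operatorname{Tr}(R\Xi)^2+O(\|\Xi\|^3|\eta|^{-3}). \tag{9}$$
If we stop after the linear term, the remainder is $O(\|\Xi\|^2|\eta|^{-2})$.

**Step 3: cancellation away from the spectrum.** Write $\operatorname{Cov}u=\sum_{k\le\ell}v_kv_k^\top$ with real vectors $v_k$, and stack $Y(v_1),\dots,Y(v_\ell)$ into one matrix $B'$. Consider the Hermitian matrix
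$$\tilde L=\begin{pmatrix}D_0&B^*&B'^*\\B&M&0\\B'&0&M^{\oplus\ell}\end{pmatrix}.$$
We have $B'^*G^{\oplus\ell}B'=\mathbb E_iY^*GY$. Hence the $(1,1)$, $(1,2)$ and $(2,1)$ blocks of $(\tilde L-z)^{-1}$ are $R$, $-RB^*G$ and $-GBR$. Let $\Pi$ embed the first $m$ coordinates, and set
$$\theta_i=\|\mathbf 1_J(\tilde L)\Pi\|_{\rm F}^2+\frac1d\operatorname{Tr}\mathbf 1_J(M)\le C .$$
This quantity depends on the law of $u$ only through its covariance, and does not depend on $u$ itself.

The terms in (9) can be grouped as
$$\begin{aligned}\operatorname{Tr}R\Xi&=\operatorname{Tr}[(RB^*G)Y]+\operatorname{Tr}[Y^*(GBR)]+\operatorname{Tr}[R\Xi_2],\\
\operatorname{Tr}(R\Xi)^2-\operatorname{Tr}(R\Xi_1)^2&=2\operatorname{Tr}[(RB^*G)YR\Xi_2]+2\operatorname{Tr}[RY^*(GBR)\Xi_2]+\operatorname{Tr}(R\Xi_2)^2 .\end{aligned} \tag{10}$$
On the right, split each of $R$, $RB^*G$ and $GBR$ into two parts by inserting $\mathbf 1_J(\tilde L)+\mathbf 1_{J^c}(\tilde L)$ in the resolvent of $\tilde L$. Split $\Xi_2$ in the same way, using $\mathbf 1_J(M)+\mathbf 1_{J^c}(M)$.

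Products containing only $J^c$-parts are holomorphic on $J+i\mathbb R$, so (7) removes them. Every other product contains a $J$-part. The $J$-parts of the three resolvent blocks have norm at most $\theta_i^{1/2}/|\eta|$, and $\|\mathbf 1_J(M)G\|_{\rm F}^2/d\le\theta_i/\eta^2$. Thus each surviving product gains a factor $\theta_i^{1/2}$ when estimated by (8).

Apply this to the linear term of (9), and bound the quadratic remainder using $\varepsilon_{2q}=d^{-q/10}\varepsilon_q$. By (6) and Minkowski's inequality,
$$\mathbb E_i|N-\mathbb E_iN|^q\le C_q\varpi^q\big(\theta_i^{1/2}+d^{-1/10}\big)^q\varepsilon_q. \tag{11}$$

Next take $\mathbb E_i$ in (9). The linear term has mean zero. Both $\operatorname{Tr}\log S_0$ and $\mathbb E_i\operatorname{Tr}(R\Xi_1)^2$ depend on the law of $u$ only through its covariance. The rest of the quadratic term is the second line of (10). The cubic remainder is controlled by $(\varepsilon_2\varepsilon_4)^{1/2}=d^{-1/10}\varepsilon_2$. Consequently, switching row $i$ from the law of $U'$ to the law of $U$ changes $\mathbb E_iN$ by at most
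$$C\varpi\big(\theta_i^{1/2}+d^{-1/10}\big)\frac{\log d}d. \tag{12}$$

**Step 4: summation over rows.** Put $\bar\theta=d^{-1}\sum_i\theta_i$. Let $\mathcal F_i$ be generated by the first $i$ rows. The martingale differences of $N$ are $\Delta_i=\mathbb E[N-\mathbb E_iN\mid\mathcal F_i]$. We use the Rosenthal and dual Doob inequalities (Burkholder 1973): for $q\ge2$ and nonnegative random variables $\sigma_i$,
$$\Big\|\sum\Delta_i\Big\|_q^q\le C_q\Big\|\sum\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]\Big\|_{q/2}^{q/2}+C_q\sum\|\Delta_i\|_q^q,\qquad\Big\|\sum\mathbb E[\sigma_i\mid\mathcal F_{i-1}]\Big\|_{q/2}\le C_q\Big\|\sum\sigma_i\Big\|_{q/2}.$$
Take $\sigma_i=\mathbb E_i|N-\mathbb E_iN|^2$, so that $\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]\le\mathbb E[\sigma_i\mid\mathcal F_{i-1}]$. By (11),
$$\sum\sigma_i\le C\varpi^2(\log d)(\bar\theta+d^{-1/5}),\qquad\sum\|\Delta_i\|_q^q\le C_q\varpi^qd\,\varepsilon_q .$$
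Also, $\frac{\partial}{\partial t}\mathbb EN$ is the sum over $i$ of the expected changes bounded in (12). For even $q\ge4$ we conclude that
$$\|N-\mathbb EN\|_q+\Big|\frac\partial{\partial t}\mathbb EN\Big|\le C_q\varpi(\log d)\big(\|\bar\theta\|_q^{1/2}+d^{-1/20}\big). \tag{13}$$

**Step 5: two cases.** Put $n_s=\mathbb E\operatorname{Tr}\omega_s(L(U'))$. Since $\bar\theta\le C$, (13) gives, uniformly in $t$,
$$\|\operatorname{Tr}\omega_s(L(U_t))-n_s\|_q\le C_q\varpi\log d. \tag{14}$$

Suppose first that $n_3-n_1\ge\sqrt d$. Then (14) and Markov's inequality give $\operatorname{Tr}\omega_1(L(U'))\le\operatorname{Tr}\omega_3(L(U))$ w.o.p. The claim follows from (5).

Suppose instead that $n_3-n_1<\sqrt d$. Then $\|\operatorname{Tr}\chi(L)\|_q\le C_q\sqrt d$ for all $t$, by (14). We estimate $\bar\theta$ for $J=J_2$. Interlacing gives $\operatorname{Tr}\mathbf 1_J(M)\le\operatorname{Tr}\chi(L)+m$. Moreover,
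$$\|\mathbf 1_J(\tilde L)\Pi\|_{\rm F}^2\le\operatorname{Tr}\Pi^*\chi(\tilde L)\Pi=\operatorname{Tr}\Pi^*\chi(L)\Pi+\mathcal I_\chi[\operatorname{Tr}(R-S^{-1})].$$
Since $\|R-S^{-1}\|\le\|\Xi\|/\eta^2$, the last term has $L^q$ norm at most $C_q\varpi d^{-1/10}$. Different rows use disjoint coordinates, so the terms $\operatorname{Tr}\Pi^*\chi(L)\Pi$ sum to at most $\operatorname{Tr}\chi(L)$. Hence $\|\bar\theta\|_q\le C_q\varpi d^{-1/10}$ for all $t$.

Inserting this in (13) gives
$$\|\operatorname{Tr}\omega_2(L(U_t))-n_2\|_q\le C_q\varpi^{3/2}d^{-1/20}\log d=C_qd^{-3/200}\log d .$$
Thus $\operatorname{Tr}\omega_2(L(U'))<\operatorname{Tr}\omega_2(L(U))+1$ w.o.p. Both counts in the proposition are integers, so (5) finishes the proof. ∎

**Proposition 2 (Replacement in polynomials).** *Let $U'$ be Gaussian. Let $P(U)=\mathcal W+\mathcal W^*$, where $\mathcal W$ is a sum of boundedly many products of bounded length. The factors are $U/\sqrt d$, $U^\top/\sqrt d$ and bounded deterministic matrices of dimensions $O(d)$. Then, with overwhelming probability,*
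$$\max_j|\lambda_j(P(U))-\lambda_j(P(U'))|\le C\delta .$$
*In particular, $\|U\|\le C\sqrt d$ w.o.p.*

*Proof.* A product $M_1\cdots M_k$ is the upper right block of $(I-\mathcal N)^{-1}$, where $\mathcal N$ has $M_1,\dots,M_k$ on its block superdiagonal and zeros elsewhere. Taking direct sums, we write $\mathcal W=B_1\Theta^{-1}B_2$ with $\Theta=I-\mathcal N$ and bounded deterministic $B_1,B_2$. For real $E$, put
$$L_E(U)=\begin{pmatrix}-E&B_1&B_2^*\\B_1^*&0&-\Theta^*\\B_2&-\Theta&0\end{pmatrix},\qquad\mathcal D=\begin{pmatrix}0&-\Theta^*\\-\Theta&0\end{pmatrix}.$$
Distinct occurrences of $U$ in $\mathcal N$ occupy distinct block rows and distinct block columns. After a permutation of coordinates, $L_E(U)$ therefore has the form required by Proposition 1.

Block elimination shows that $L_E(U)$ is congruent to $(P(U)-E)\oplus\mathcal D$. The matrix $\mathcal D$ is invertible and has exactly $k_0=\dim\Theta$ negative eigenvalues. For $U'$, the congruence, its inverse, $\mathcal D^{-1}$ and $P(U')$ all have bounded norm w.o.p.

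Apply Proposition 1 to all $E\in\delta\mathbb Z$ in a sufficiently large fixed interval. Suppose that $\lambda_j(P(U'))\le E-C_1\delta$, with $C_1$ a large constant. By the min–max principle and the bounded congruence, $L_E(U')$ has at least $j+k_0$ eigenvalues that are at most $-3\delta$. Hence $L_E(U)$ has at least $j+k_0$ negative eigenvalues. Sylvester's law of inertia gives $\lambda_j(P(U))<E$.

It follows that $\lambda_j(P(U))\le\lambda_j(P(U'))+(C_1+1)\delta$ for every $j$. The same argument for $-P$ gives the reverse bound. The last assertion is the case $P(U)=U^\top U/d$. ∎

### 5.3 Auxiliary Results II

Write $X$ as a fixed complex linear combination of two independent real standard Gaussian matrices $X^1,X^2$, and write $W$ similarly in terms of $W^1,W^2$. Choose a real-linear injection $\iota:\mathbb R^r\to\mathbb C$, with $r\in\{1,2\}$, that maps a standard Gaussian vector $\xi$ to a copy of $h$. Then $H_{i\alpha}=\iota(\xi_{i\alpha})$. We identify the values of $g=f^\circ\circ\iota$ with vectors in $\mathbb R^2$.

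Fix a row and drop its index. Given $W$, the vector $(\xi_\alpha)_{\alpha\le p}$ is a linear image of the standard Gaussian row $x\in\mathbb R^{2d}$ of $(X^1,X^2)$. Define the $2\times2$ matrices
$$V_{\alpha\beta}=\Big(\frac1d\sum_{l\le d}W^j_{l\alpha}W^k_{l\beta}\Big)_{j,k\le2}.$$
Then $\Gamma_{\alpha\beta}=\operatorname{Cov}(\xi_\alpha,\xi_\beta\mid W)$ is a fixed linear function of $V_{\alpha\beta}$. Taking expectations at $\alpha=\beta$ shows that this function maps $I$ to $I$.

Let $\Omega$ be the event on which
$$\|W^j\|\le C\sqrt d,\qquad\max|W^j_{l\alpha}|\le\log d,\qquad\max_{\alpha,\beta}\|V_{\alpha\beta}-\delta_{\alpha\beta}I\|\le d^{-1/2}\log d .$$
By Gaussian tail bounds and Bernstein's inequality, $\Omega$ holds w.o.p., and so does $\max_{i,\alpha}\|\xi_{i\alpha}\|\le\log d$. The formula for the Gaussian density gives the following comparison.

> **(D)** Fix $k$ and let $W\in\Omega$. Consider the conditional density of $k$ distinct vectors $\xi_\alpha$ from one row. Where all arguments have norm at most $\log d$, it equals the standard Gaussian density times $1+O(d^{-1/2}\log^3d)$.

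The same holds within a column if we condition on $X$ instead. Both $\Omega$ and (D) are independent of $f$.

For the rest of this subsection, assume the hypothesis of Theorem 1(b). Define
$$g_\le=f_\le\circ\iota=g\,\mathbf 1\{\|\xi\|\le\log d,\ |g|\le d^{1/5}\}.$$
Integrating the tail bound gives
$$\mathbb E|g-g_\le|\le Cd^{-3/5},\qquad\|g-g_\le\|_2\le Cd^{-1/5},\qquad\mathbb E|g_\le|^4\le C\log d. \tag{15}$$

**Lemma 1 (Admissibility).** *Let $(\xi_\alpha)$ be a family of at most $Cd$ jointly Gaussian vectors, each standard in $\mathbb R$ or $\mathbb R^2$. Suppose that their joint covariance has bounded norm and that $\|\operatorname{Cov}(\xi_\alpha,\xi_\beta)\|\le d^{-1/4}$ for $\alpha\ne\beta$. Let $y_\alpha\in\mathbb R^2$ be a centered function of $\xi_\alpha$ with*
$$\|y_\alpha\|_2\le C,\qquad\mathbb E|y_\alpha|^s\le C_s(\log d)\,d^{(s-4)/5}\quad(s\ge4).$$
*Then $(y_\alpha)$ is admissible.*

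The proof is in Appendix A. We apply the lemma, for $W\in\Omega$, to the whitened vectors $\Gamma_{\alpha\alpha}^{-1/2}\xi_\alpha$ together with the $d$ coordinate pairs of $x$. The correlations are $O(d^{-1/2}\log d)$, and the moment bounds follow from (D) and (15). Hence
$$u=\Big(x,\ \big(g_\le(\xi_\alpha)-\mathbb E[g_\le(\xi_\alpha)\mid W]\big)_{\alpha\le p}\Big) \tag{16}$$
is admissible given $W$, uniformly on $\Omega$.

**Lemma 2 (Large entries).** *For every $D$ there is $C$ such that, outside an event of probability at most $Cd^{-D}$,*
$$\|f^\circ(H)-f_\le(H)\|\le C\sqrt d\,(\mathfrak m+d^{-1/20}).$$

*Proof.* The norm of a matrix is at most the maximum of its absolute row and column sums. By symmetry it suffices to treat rows. We may ignore entries with $\|\xi_{i\alpha}\|>\log d$, since w.o.p. there are none.

Let $\sigma=|g|\,\mathbf 1\{\|\xi\|\le\log d,\ d^{1/5}<|g|\le d^{2/5}\}$. By (15), $p\,\mathbb E\sigma^s\le Cd^{2s/5}$ for all integers $s\ge1$. Expand the $q$th power of $\sum_\alpha\sigma(\xi_\alpha)$ and group equal indices. By (D), its conditional expectation on $\Omega$ is at most $C_qd^{2q/5}$. Thus all these row sums are at most $d^{9/20}$ w.o.p.

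Again by (D), a given row contains $k$ entries with $|g|>d^{2/5}$ with conditional probability at most $2(Cp\,d^{-8/5})^k$. Choose $k$ large in terms of $D$. Outside an event of probability $Cd^{-D}$, such entries contribute at most $k\sqrt d\,\mathfrak m$ to every row sum. ∎

**Lemma 3 (Conditional mean and covariance).** *Let $\Sigma$ be the covariance of (16) given $W$. Let $\Sigma^\sharp$ be the real covariance, given $W$, of a row of $(X^1,X^2,Q+a1_p^\top/\sqrt d)$. With overwhelming probability,*
$$\max_\alpha\big|\mathbb E[f_\le(H_{1\alpha})\mid W]-\hat b_\alpha/\sqrt d\big|\le Cd^{-3/5},\qquad\|\Sigma-\Sigma^\sharp\|\le Cd^{-1/5}.$$

*Proof.* Work on $\Omega$. Consider the density of a centered Gaussian law of fixed dimension relative to the standard one. For covariances in a small fixed neighborhood of $I$, this density and its derivatives of order at most three in the covariance are bounded in Gaussian $L^2$. Hence the expectations of $g_\le(\xi)$, $g_\le(\xi)\xi^\top$ and $g_\le(\xi)g_\le(\xi')^\top$ are $C^3$ functions of the covariance of $(\xi,\xi')$ there. Their $C^3$ norms are bounded in terms of $\|g\|_2$ alone.

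*The mean.* The first derivative of the density at $I$ is a Hermite polynomial of degree two, so it detects only the second Hermite component. For $f_2$ itself, the expectation is exactly linear in $\Gamma_{\alpha\alpha}-I$, and $\mathbb E[f_2(H_{1\alpha})\mid W]=\hat b_\alpha/\sqrt d$. By Taylor's formula and (15), the error in the first claim is
$$O\big(d^{-3/5}+d^{-1/5}d^{-1/2}\log d+d^{-1}\log^2d\big)=O(d^{-3/5}).$$

*The covariance.* Let $c=\mathbb E[g(\xi)\xi^\top]$, and let $C_z$ and $C_a$ be the real covariances of $Z_{11}$ and $a_1$. The feature blocks of $\Sigma^\sharp$ are
$$c\,\Gamma_{\alpha\beta}c^\top+\delta_{\alpha\beta}C_z+C_a/d,$$
and its mixed blocks are $\operatorname{Cov}(x,\xi_\alpha\mid W)\,c^\top$. By (15), computing $c,C_z,C_a$ from $f_\le$ instead of $f$ changes $\Sigma^\sharp$ by $O(d^{-1/5})$ in norm. For the rest of the proof, these parameters and $f_2$ refer to $f_\le$.

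By Gaussian regression, the mixed blocks of $\Sigma$ are
$$\operatorname{Cov}(x,\xi_\alpha\mid W)\,\Gamma_{\alpha\alpha}^{-1}\,\mathbb E[\xi_\alpha g_\le(\xi_\alpha)^\top\mid W].$$
The product of the last two factors is $c^\top+O(d^{-1/2}\log d)$. The resulting error is a bounded matrix times a block-diagonal matrix of norm $O(d^{-1/2}\log d)$. By (D), the diagonal feature blocks of $\Sigma$ and $\Sigma^\sharp$ differ by $O(d^{-1/2}\log^3d)$.

For $\alpha\ne\beta$, expand $\Sigma_{\alpha\beta}$ around $(\Gamma_{\alpha\alpha},\Gamma_{\beta\beta},\Gamma_{\alpha\beta})=(I,I,0)$. Since it vanishes whenever $\Gamma_{\alpha\beta}=0$,
$$\Sigma_{\alpha\beta}=c\,\Gamma_{\alpha\beta}c^\top+\mathcal Q(\Gamma_{\alpha\beta})+\mathcal B_1(\Gamma_{\alpha\alpha}-I,\Gamma_{\alpha\beta})+\mathcal B_2(\Gamma_{\beta\beta}-I,\Gamma_{\alpha\beta})+O(d^{-3/2}\log^3d).$$
Here $\mathcal B_1,\mathcal B_2$ are bilinear and $\mathcal Q$ is quadratic, all with bounded coefficients. The remainder forms a matrix of norm $O(d^{-1/2}\log^3d)$. Each scalar component of the bilinear terms is a finite sum of products of a bounded matrix with a diagonal matrix of norm $O(d^{-1/2}\log d)$.

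By the Hermite expansion, $\mathcal Q$ is the cross-covariance of the second Hermite components. By Wick's formula, this depends only on $\Gamma_{\alpha\beta}$, so
$$\mathcal Q(\Gamma_{\alpha\beta})=\operatorname{Cov}\big(f_2(H_{1\alpha}),f_2(H_{1\beta})\mid W\big).$$
The two conditional means are independent and centered. Conditioning on $X$ instead, we obtain
$$\mathbb E\mathcal Q(\Gamma_{\alpha\beta})=\operatorname{Cov}\big(f_2(H_{1\alpha}),f_2(H_{1\beta})\big)=\operatorname{Cov}\Big(\frac1d\sum_l\mathfrak a(X_{1l})\Big)=\frac{C_a}d .$$

It remains to bound the fluctuation; here we no longer restrict to $\Omega$. Let $K_{\alpha\beta}$ be a scalar component of $\mathcal Q(\Gamma_{\alpha\beta})-C_a/d$ for $\alpha\ne\beta$, and put $K_{\alpha\alpha}=0$. Then $\mathbb EK_{\alpha\beta}^4=O(d^{-4})$, and so $\mathbb E(KK^\top)_{\alpha\alpha}^2=O(d^{-2})$.

For $\alpha\ne\beta$, condition on columns $\alpha$ and $\beta$ of $W^1,W^2$. The pairs $(V_{\alpha\gamma},V_{\beta\gamma})$ with $\gamma\ne\alpha,\beta$ are then i.i.d. centered Gaussian. The conditional mean of $K_{\alpha\gamma}$ is linear in $(V_{\alpha\alpha}-I)/d$. The conditional covariance of $K_{\alpha\gamma}$ and $K_{\beta\gamma}$ is quadratic in $V_{\alpha\beta}/d$. Thus the conditional mean of $K_{\alpha\gamma}K_{\beta\gamma}$ is $O(d^{-3})$ in $L^2$, and
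$$\mathbb E(KK^\top)_{\alpha\beta}^2\le C(p\,d^{-4}+p^2d^{-6})=O(d^{-3}).$$
Summing gives $\mathbb E\|KK^\top\|_{\rm F}^2=O(1/d)$. Since $\|K\|^4\le\|KK^\top\|_{\rm F}^2$, hypercontractivity yields $\|K\|\le d^{-1/5}$ w.o.p. ∎

### 5.4 Proof of Theorem 1

We repeatedly use the following consequence of telescoping and Weyl's inequality. If all factors in an observable are bounded and each is changed by at most $\epsilon$ in norm, then every eigenvalue moves by at most $C\epsilon$.

**Part (b).** We treat the three comparisons from right to left.

*$F_2\leftrightarrow Q^\sharp$.* Let $w_\alpha\in\mathbb R^{2d}$ consist of column $\alpha$ of $W^1$ and of $W^2$. The vectors $(w_\alpha,\hat b_\alpha)\in\mathbb R^{2d+2}$ are i.i.d. and centered. They are admissible by Hölder's inequality, because $w_\alpha$ is standard Gaussian and $\hat b_\alpha$ has bounded moments of all orders. Since $\hat b_\alpha$ is even in $w_\alpha$, they have the same covariance as the Gaussian vectors $(w_\alpha,b_\alpha)$.

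Condition on $X,Z,a$, whose norms are $O(\sqrt d)$ w.o.p. Let $U$ and $U'$ have these two families as their $p$ rows. Then $\mathcal P[F_2]=P(U)$ and $\mathcal P[Q^\sharp]=P(U')$ for one polynomial $P$ as in Proposition 2. Their eigenvalues therefore differ by at most $C\delta$ w.o.p. The proposition also gives $\|\hat b\|\le C\sqrt d$ w.o.p.

*$F_1\leftrightarrow F_2$.* Condition on a realization $W\in\Omega$ for which this bound and Lemma 3 hold. Now let $U$ have rows (16), and let $U^\sharp$ be the real form of $(X^1,X^2,Q+a1_p^\top/\sqrt d)$. Again $\mathcal P[F_1]=P(U)$ and $\mathcal P[F_2]=P(U^\sharp)$ for one polynomial $P$.

On an enlarged probability space, write $U^\sharp=\mathcal G(\Sigma^\sharp)^{1/2}$ with $\mathcal G$ standard Gaussian, and put $U'=\mathcal G\Sigma^{1/2}$. Proposition 2 compares $P(U)$ with $P(U')$. Moreover, w.o.p.,
$$\|U'-U^\sharp\|\le\|\mathcal G\|\,\|\Sigma-\Sigma^\sharp\|^{1/2}\le C\sqrt d\,d^{-1/10}.$$
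Thus the eigenvalues of $\mathcal P[F_1]$ and $\mathcal P[F_2]$ differ by at most $C\delta$, and $\|F_1\|\le C\sqrt d$, w.o.p.

*$f^\circ(H)\leftrightarrow F_1$.* By Lemma 2 and the first claim of Lemma 3,
$$\|f^\circ(H)-F_1\|\le C\sqrt d\,(\mathfrak m+d^{-1/20})$$
outside an event of probability $Cd^{-D}$. When $\mathfrak m\le1$, all factors are bounded, and (2) follows.

**Part (c).** By (D), for every $\epsilon>0$ and $D$,
$$\mathbb P(\mathfrak m>\epsilon)\le2np\,\mathbb P(|f^\circ(h)|>\epsilon\sqrt d)+O(d^{-D}).$$
This tends to zero under (3), and it is summable in $d$ if $\mathbb E|f(h)|^6<\infty$. Part (b) and the Borel–Cantelli lemma give both convergence statements.

Conversely, suppose that the left side of (2) tends to zero in probability for the dilation. Since $\|Q^\sharp\|=O(\sqrt d)$ w.o.p., there is $C_0$ such that $\mathbb P(\mathfrak m>C_0)\to0$.

If (3) fails, there is $c_0>0$ such that, for infinitely many $d$, the set $\{|g|>C_0\sqrt d,\ \|\xi\|\le\log d\}$ contains a Borel set of Gaussian measure $c_0d^{-2}$. Let $N$ count the pairs $(i,\alpha)$ for which $\xi_{i\alpha}$ lies in that set. Entries sharing neither a row nor a column are independent, and (D) covers the other pairs. Hence $\mathbb EN$ is bounded below and $\mathbb EN^2$ is bounded above. Then $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$ does not tend to zero, a contradiction.

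**Part (a).** Put $T[F]=d^{-1}\operatorname{Tr}A(\mathcal P[F]-z)^{-1}$. By the resolvent identity, a Hermitian perturbation of $\mathcal P[F]$ of rank $k$ changes $T[F]$ by at most $C_zk/d$. One of norm $\epsilon$ changes it by at most $C_z\epsilon$.

Suppose first that $f$ is bounded. For any polynomial $\pi$, the Hermitian real and imaginary parts of $A\pi(\mathcal P[F])$ are observables. By (b), their traces divided by $d$ agree up to $o(1)$ for $F=f^\circ(H)$ and $F=Q^\sharp$. Also by (b), both matrices have norm at most $C\sqrt d$ with probability tending to one, where $C$ depends on $f$ only through an upper bound on $\mathbb E|f(h)|^2$.

Approximating $(\lambda-z)^{-1}$ uniformly by polynomials gives $T[f^\circ(H)]-T[Q^\sharp]\to0$ in probability. The mean term and the correction in (1) have bounded rank. Hence $T[f(H)]-T[Q]\to0$ in probability.

For general $f$, let $f_K=f\mathbf 1_{\{|f|\le K\}}$ and let $Q_K$ be its surrogate. Build the noises of $Q$ and $Q_K$ from the same standard Gaussians, using square roots of their real covariances. The parameters of $Q_K$ converge to those of $Q$ as $K\to\infty$.

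Fix $\epsilon\in(0,1)$. By (D) and Markov's inequality, we can choose $K$ so that, with probability at least $1-\epsilon-o(1)$,
$$\|f(H)-f_K(H)\|_{\rm F}^2\le\epsilon^3d^2,\qquad\|Q-Q_K\|\le\epsilon\sqrt d .$$
On this event, $(f(H)-f_K^\circ(H))/\sqrt d$ is the sum of a matrix of rank at most $\epsilon d+1$ and one of norm at most $\epsilon$. The norm bound for $f_K^\circ(H)$ is uniform in $K$. Therefore $|T[f(H)]-T[Q]|\le C_z\epsilon$ with probability at least $1-\epsilon-o(1)$. This proves convergence in probability, and hence in mean, since $T$ is bounded.

Changing one row of $(X,Z)$ or one column of $W$ changes each observable by a matrix of bounded rank. It therefore changes $T$ by $O(1/d)$. The bounded differences inequality and the Borel–Cantelli lemma give $T-\mathbb ET\to0$ almost surely for both models. This proves the first claim.

Finally, Lemma 7 of Kanazawa (2026a) states that the expected empirical spectral distribution of $Q^*Q/n$ converges weakly to a compactly supported law. Its proof counts Wick pairings and does not use propriety. Taking $A=I$ and a countable dense set of $z$, the Stieltjes continuity theorem gives the second claim. ∎

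## 6 Applications

### 6.1 An Outlier Created by Impropriety

Take $f(h)=h^2$ and $\tau_x=0$, a case covered by Kanazawa's theorem. Put $\varrho=|\tau_w|^2/v_w^2$. Then $\mu=c_1=c_2=\tau_z=0$ and $v_z=2v_h^2$, so the law of $Q=Z$ does not depend on $\varrho$.

On the other hand, $\mathfrak a(x)=\tau_wx^2$ and $\mathfrak b=0$. The rows of $Q^\sharp$ are therefore i.i.d. proper Gaussian vectors with covariance $2v_h^2(I+\varrho\,1_p1_p^\top/d)$.

For a single population spike $s\geq1$ and $p/n\to\gamma$, the largest sample eigenvalue tends to $s+\gamma s/(s-1)$ if $s>1+\sqrt\gamma$, and to $(1+\sqrt\gamma)^2$ otherwise (Baik & Silverstein 2006). Theorem 1 gives, in probability,
$$\lambda_{\max}\Big(\frac{f(H)^*f(H)}n\Big)\longrightarrow2v_h^2\begin{cases}\big(1+\sqrt{\psi/\phi}\big)^2,&\varrho\sqrt{\phi\psi}\le1,\\[2pt](1+\psi\varrho)\big(1+\frac1{\phi\varrho}\big),&\varrho\sqrt{\phi\psi}>1.\end{cases}$$
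The largest eigenvalue thus detects the impropriety of the weights, although every preactivation is proper. In particular, $Q^\sharp$ cannot be replaced by $Q$ in (2).

### 6.2 Activations with Nonzero Mean

For singular values, a nonzero mean hides the correction, and the original surrogate suffices.

**Corollary 1.** *If $\mu\ne0$ and (3) holds, then in probability*
$$d^{-1/2}\max_j\big|s_j(f(H))-s_j(\mu1_n1_p^\top+Q)\big|\to0 .$$

*Proof.* Use orthonormal bases beginning with $1_n/\sqrt n$ and $1_p/\sqrt p$. If $\|F\|\le C\sqrt d$, then
$$\frac{\mu1_n1_p^\top+F}{\sqrt d}=\begin{pmatrix}\kappa&r_1^\top\\r_2&F_0\end{pmatrix},\qquad|\kappa|\asymp\sqrt d,$$
with the other blocks bounded. Its norm is $|\kappa|+O(d^{-1/2})$. Eliminating $r_1$ and $r_2$ uses multipliers of the form $I+O(d^{-1/2})$ and changes $F_0$ by $O(d^{-1/2})$. So the remaining singular values are $s_j(F_0)+O(d^{-1/2})$.

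Apply Theorem 1(c) to the dilation of $F_0$ and to the real and imaginary parts of $\kappa-\mu\sqrt{np/d}$. This compares $F=f^\circ(H)$ with $F=Q^\sharp$. Passing from $Q^\sharp$ to $Q$ leaves $F_0$ unchanged and changes $\kappa$ by a centered Gaussian variable of variance $O(1/d)$. ∎

### 6.3 Training and Test Errors

Split the rows deterministically into a training set and a test set of sizes $n_1,n_2\asymp d$. Let the targets be $y=X\beta_1+\bar X\beta_2+e$, where $\beta_1,\beta_2,e$ are deterministic, $\|\beta_k\|\le C$ and $\|e\|\le C\sqrt d$. Put $\Phi=(F,\bar F)/\sqrt d$, and let subscripts $1,2$ select the two sets of rows. For a fixed $\lambda>0$, the errors of widely linear ridge regression are
$$\mathcal E_k[F]=\frac1{n_k}\big\|y_k-\Phi_k(\Phi_1^*\Phi_1+\lambda)^{-1}\Phi_1^*y_1\big\|^2,\qquad k=1,2 .$$

**Corollary 2.** *Under (3), $\mathcal E_k[f^\circ(H)]-\mathcal E_k[Q^\sharp]\to0$ in probability for $k=1,2$.*

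*Proof.* With probability tending to one, $\Phi$ and $y/\sqrt d$ have bounded norm in both models. Replacing the inverse by a polynomial then approximates $\mathcal E_k$ uniformly by a $1\times1$ observable. Apply Theorem 1(c). ∎

## 7 Conclusions

The spectral complex GEP holds almost surely without propriety or continuity. With the correction (1), it extends to every eigenvalue of every observable, exactly when the tail condition (3) holds.

The exponent $1/300$ has not been optimized, and the theorem does not compare the fluctuations of individual eigenvalues. The Gaussian distribution of $X$ and $W$ is used essentially in Section 5.3. The replacement principle of Section 5.2 needs only admissible rows, which makes it a natural starting point for non-Gaussian data.

## Appendix A. Proof of Lemma 1

Fix an even $q$, and put $k_1=20q$ and $k_2=(q+1)k_1$. Constants may depend on $q$. Call a function of $\xi_\alpha$ *high* if it is orthogonal to all polynomials in $\xi_\alpha$ of degree at most $k_1$.

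**Negligible terms.** For two jointly Gaussian standard vectors, conditional expectation acts on the $j$th Hermite component through the $j$th tensor power of their cross-covariance (Janson 1997, Chapter 4). Let $\Psi(\xi_\alpha)$ be high, and let $\Psi'$ depend on at most $2q$ of the other vectors. Whitening those vectors gives
$$|\mathbb E\,\Psi\Psi'|\le(Cd^{-1/4})^{k_1}\|\Psi\|_2\|\Psi'\|_2. \tag{17}$$

Each $q$th moment below expands into $O(d^{2q})$ terms with coefficients of modulus at most one. In each term, group the factors according to the vector $\xi_\alpha$ on which they depend. Hölder's inequality bounds the product of norms in (17) by $Cd^{2q}$. Hence the terms in which some group is high contribute $O(d^{4q-k_1/4})=O(1)$ in total. We call these terms *negligible*.

**Linear forms.** Let $\sigma_\alpha(\xi_\alpha)$ be real and centered, with every $L^s$ norm $O(d^2)$. Let $t$ be a real unit vector. We claim that
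$$\Big\|\sum_\alpha t_\alpha\sigma_\alpha\Big\|_q\le C\big(1+\max_\alpha\|\sigma_\alpha\|_q\big). \tag{18}$$
Split $\sigma_\alpha$ into its Hermite projection of degree at most $k_1$ and a high remainder. For the projections, the claim follows from the Poincaré inequality and hypercontractivity.

For the remainders, whose $L^q$ norms are at most $C\|\sigma_\alpha\|_q$, expand the $q$th moment. Terms in which an index occurs exactly once are negligible. Over the other terms, the products $\prod_j|t_{\alpha_j}|$ sum to at most $C$, and Hölder's inequality completes the proof of (18).

The case $q=2$ shows that $(y_\alpha)$ has bounded covariance.

**Quadratic forms.** By taking components, it suffices to consider $\sum T_{\alpha\beta}y_\alpha y'_\beta$ with $T$ real and $\|T\|_{\rm F}=1$. Here $y_\alpha$ and $y'_\alpha$ are scalar functions of $\xi_\alpha$ satisfying the hypotheses. Put
$$\kappa=1+\max_\alpha\big(\|y_\alpha\|_{2q}+\|y'_\alpha\|_{2q}\big).$$
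Since $\kappa^{2q}\le C(\log d)\,d^{2(q-2)/5}$, it is enough to bound the centered form by $C\kappa^2$ in $L^q$.

The diagonal part is covered by (18) with $\sigma_\alpha=y_\alpha y'_\alpha-\mathbb Ey_\alpha y'_\alpha$. We may therefore assume that $T_{\alpha\alpha}=0$.

Write $y_\alpha=y^1_\alpha+y^2_\alpha+y^3_\alpha$ according to the Hermite degree ranges $[1,k_1]$, $(k_1,k_2]$ and $(k_2,\infty)$. Split $y'_\alpha$ in the same way. The first two pieces have bounded moments of all orders, and the third has $L^{2q}$ norm at most $C\kappa$. Put $B^{jk}=\sum T_{\alpha\beta}y^j_\alpha y'^k_\beta$. Three cases cover all pairs $(j,k)$.

1. **$j,k\le2$.** By Cauchy–Schwarz and the $L^4$ bound for linear forms,
$$\mathbb E\|\nabla_{\xi_\alpha}B^{jk}\|^2\le C\sum_\beta(T_{\alpha\beta}^2+T_{\beta\alpha}^2).$$
The Poincaré inequality and hypercontractivity give $\|B^{jk}-\mathbb EB^{jk}\|_q\le C$.

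2. **$j,k\ge2$.** In $\mathbb E(B^{jk})^q$, a term is negligible if one of its $2q$ indices occurs only once. In every other term the expectation is at most $C\kappa^{2q}$ in modulus. For each pattern of coincidences with no single index, $\sum\prod_{s\le q}|T_{\alpha_s\beta_s}|\le1$. To see this, sum over one index at a time, using the inequality $\sum_\alpha\prod_s|t_s(\alpha)|\le\prod_s\|t_s\|$, valid for two or more factors. Hence $\|B^{jk}\|_q\le C\kappa^2$.

3. **$\{j,k\}=\{1,3\}$.** By symmetry, consider $B^{13}=\sum_\beta P_\beta y'^3_\beta$ with $P_\beta=\sum_\alpha T_{\alpha\beta}y^1_\alpha$. Suppose that $\beta$ occurs only once among $\beta_1,\dots,\beta_q$. After the $P_{\beta_s}$ are expanded, the group belonging to $\xi_\beta$ is $y'^3_\beta$ times a polynomial of degree at most $qk_1$. This group is high, so the term is negligible. The remaining terms are bounded by
$$C\Big(\sum_\beta\|P_\beta y'^3_\beta\|_q^2\Big)^{q/2}\le C\kappa^q,$$
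because $\|P_\beta\|_{2q}^2\le C\sum_\alpha T_{\alpha\beta}^2$.

Adding these bounds proves (4). ∎

## References

- Anderson, G. W. (2013). Convergence of the largest singular value of a polynomial in independent Wigner matrices. *Ann. Probab.* 41.
- Bai, Z. D. & Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* 26.
- Bai, Z. D. & Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* 27.
- Baik, J. & Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97.
- Benigni, L. & Péché, S. (2021). Eigenvalue distribution of some nonlinear models of random matrices. *Electron. J. Probab.* 26.
- Benigni, L. & Péché, S. (2022). Largest eigenvalues of the conjugate kernel of single-layered neural networks. arXiv:2201.04753.
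- Brailovskaya, T. & van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34.
- Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1.
- Cranston, C., Wang, Z., Kemp, T. & Mahoney, M. W. (2026). Eigen-spike emergence and quadratic equivalents for conjugate kernels on nonlinearly separable data. arXiv:2605.29669.
- Dabo, I. & Male, C. (2024). A traffic approach for profiled Pennington–Worah matrices. Preprint.
- El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.* 38.
- Fan, Z., Ma, R., Paquette, E. & Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
- Haagerup, U. & Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
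- Kanazawa, T. (2026a). Widely linear Gaussian equivalence for complex random features. arXiv:2611.37636.
- Kanazawa, T. (2026b). Complex product random matrices with conjugate mixing: from quartic to sextic spectral laws. arXiv:2611.36954.
- Ma, R. & Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
- Péché, S. (2019). A note on the Pennington–Worah distribution. *Electron. Commun. Probab.* 24.
- Pennington, J. & Worah, P. (2017). Nonlinear random matrix theory for deep learning. *NeurIPS*.
- *Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy–Widom fluctuations at a random edge* (2026). arXiv:2612.24223.
- Taqqu, M. S. (1977). Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. *Z. Wahrsch. Verw. Gebiete* 40.
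- Wang, Z., Wu, D. & Fan, Z. (2024). Nonlinear spiked covariance matrices and signal propagation in deep neural networks. *COLT*.
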